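# Fictitious Play by Ever Finer Cases

Claude

*Autonomous unpublished manuscript*

Two players meet a stream of random 2 × 2 games of the matching pennies type, whose equilibrium probabilities are independent and have continuous positive densities. They predict each other from past games in the same class. From time to time they split every class in four at its medians and sort their whole record again. We show that refining slowly prevents learning. If the number of refinements made by date $t$ is infinitely often at most $\sqrt{2\log_2 t}$, then almost surely opinions converge in no game. The constant 2 is sharp. For a family of faster, randomly timed schedules, the equilibrium of almost every game is learned, and we find the exact exponent of the error.

## 1. INTRODUCTION

Experience teaches people to draw distinctions. A physician who once saw one disease comes to see several, and goes back to sort the old files. A court divides a line of precedents in two. It seems prudent to make such distinctions slowly, after the coarser categories have taught all they can. In a game, however, the old files were produced by an opponent who was reacting to the coarse categories, and this may change what is prudent.

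LiCalzi (1995) introduced fictitious play by cases, in which players pool their experience over a fixed class of random games. When the games are of the matching pennies type and their distribution is smooth, opinions converge, and the limit is purified in the sense of Harsanyi (1973). See also Fudenberg and Kreps (1993) and, for the later theory, Kaniovski and Young (1995), Benaïm and Hirsch (1999), and Hofbauer and Sandholm (2002).

Other work concerns the classes themselves. Jehiel (2005) defines equilibrium for given classes, and Steiner and Stewart (2008) study learning with a given similarity function. Mengel (2012) lets players learn how to partition a finite set of games, and Jehiel and Mohlin (2025) determine categories by a trade-off between bias and variance. Two papers are closest to our mechanism. Jehiel and Weber (2024) show in a static model that a partition can be self-repelling, because the play it induces is better predicted by another partition. Foster and Young (2001) show that exact optimization can conflict with prediction in games near matching pennies. None of these papers studies the speed at which classes shrink during play.

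In his concluding section, LiCalzi suggests that players might refine their classes over time, and expects that this would bring any limit points closer to the Nash equilibria of the individual games. We ask: *how slowly can players refine their classes and still have a limit point?* One might expect no restriction at all. For instance, when the noise in smooth fictitious play is sent to zero, the danger is in going too fast (Benaïm and Faure, 2013).

We answer the question for games of the matching pennies type, with common classes that are split at their medians and a sampling distribution satisfying Assumption 1 below. Players need more than $\sqrt{2\log_2 t}$ refinements by every large date $t$; otherwise their opinions converge in no game (Theorem 2). For any constant larger than 2, there are schedules of the corresponding speed under which almost every game is learned (Theorem 4 and Corollary 6). Even then refinement is costly. If successive refinement dates grow by at least a fixed factor above 8, the error recurrently reaches a multiple of the *square root* of the width of a class (Theorem 3).

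Section 2 describes the algorithm and the mechanism. Section 3 derives the results from a Refinement Lemma, which is proved in the Appendix. Section 4 discusses their scope.

## 2. FICTITIOUS PLAY WITH REFINEMENTS

### *Games and Classes*

Row chooses N or S, and Column chooses W or E. An opinion is a pair $(\hat p,\hat q)$, where $\hat p$ is Column's probability for N and $\hat q$ is Row's probability for W. We consider LiCalzi's games of type $T_{34}$. Such a game has a unique equilibrium $(p^*,q^*)$, which is completely mixed, and myopic behavior is

$$\text{Row plays N iff }\hat q\ge q^*,\qquad \text{Column plays W iff }\hat p\le p^*. \tag{1}$$

We therefore identify a game $G$ with the point $(p^*,q^*)$.

ASSUMPTION 1 (Sampling). *The games $G_1,G_2,\dots$ are independent and identically distributed. The coordinates $p^*$ and $q^*$ are independent, with densities $f$ and $g$. Each density is continuous and strictly positive on a compact subinterval of $(0,1)$ and vanishes elsewhere.*

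The only class of level 0 is the rectangle **G** that supports this distribution. A class $I\times J$ of level $k$ is divided into four *children* of level $k+1$ by cutting $I$ and $J$ at their conditional medians, with boundary points assigned in a fixed way. Put $h_k=2^{-k}$. A class of level $k$ has probability $4^{-k}$, and its sides have length of order $h_k$.

### *The Algorithm*

A *schedule* is an infinite sequence of dates $1=t_0<t_1<\cdots$. Epoch $k$ consists of the dates $t_k\le t<t_{k+1}$. For these dates we write $k(t)=k$, the number of refinements made so far.

For a class $B$, let $\nu_t(B)$ count the dates before $t$ at which the game belonged to $B$. Among these dates, let $N_t(B)$ and $W_t(B)$ count those at which N and W, respectively, were played. At each date $t$ the following steps take place.

1. *Form opinions.* The opinion about any game in a class $B$ of level $k(t)$ is
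$$(\hat p_t,\hat q_t)=\left(\frac{1+N_t(B)}{2+\nu_t(B)},\ \frac{1+W_t(B)}{2+\nu_t(B)}\right).$$
2. *Play.* The game $G_t$ is drawn and played according to (1), using the opinion about $G_t$.
3. *Record.* The game and both actions are added to the record.

Within an epoch this is fictitious play by cases, run separately in each class. At a refinement, every old case is filed under the child to which it belongs.

The *error* about $G$ at date $t$ is $|\hat p_t-p^*|+|\hat q_t-q^*|$. We say that $G$ is *learned* if the error tends to zero, and we write $e_k=e_k(G)$ for the largest error during epoch $k$. Finally, let

$$\lambda_k=t_{k+1}/t_k,\qquad \rho_k=h_k\lambda_k .$$

### *An Example*

The following account is only heuristic. Take a tiny square class centered at $(1/2,1/2)$, with the uniform distribution, and suppose that opinions have long been at its center. They are then almost exactly right for every game in the class. By (1), however, Row has played N precisely in the lower half of the square, and Column has played W precisely in the right half. The record of each child consists essentially of one pure strategy profile. When the class is split, opinions jump to the four corners of the unit square, however small the class was.

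Now suppose that an epoch starts with an error $a$ much larger than $\rho_k$. Opinions spiral inward as in standard fictitious play, and during most of the epoch the error is about $a/\lambda_k$. A player's action varies across the class only while his or her opinion lies in an interval of width about $h_k$. This happens at a fraction of the dates of order $h_k\lambda_k/a$. Hence the error $a'$ after the next refinement should satisfy $aa'\approx\rho_k$. The more accurate opinions are in one epoch, the less accurate they are in the next.

## 3. CONVERGENCE AND THE SPEED OF REFINEMENT

Assumption 1 is maintained throughout. Theorem 2 allows any schedule. The finer results use the following condition, which makes the sampling error in a class small compared with $\sqrt{h_k}$.

ASSUMPTION 2 (Sample size). *There is $\lambda_*>8$ such that $\lambda_k\ge\lambda_*$ for all $k$.*

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $f,g$ and on the parameters of the other assumptions in force.

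Fix a game $G$. Let $I_k\times J_k$ be its class of level $k$, let $(p_k,q_k)$ be the point at which this class is cut, and let $(\hat p_t,\hat q_t)$ be the opinion about $G$. With $x^\pm=\max(\pm x,0)$, define

$$V_k(x,y)=y^+-p_ky+x^-+q_kx,\qquad a_k=V_k(\hat p_{t_k}-p_k,\ \hat q_{t_k}-q_k).$$

Since $c(|x|+|y|)\le V_k(x,y)\le |x|+|y|$, the number $a_k\le2$ measures the error at the start of epoch $k$.

Let $F_J$ be the distribution function of $q^*$ given $q^*\in J$, and put $T_J=\min(F_J,1-F_J)$. Define $F_I$ and $T_I$ likewise for $p^*$. The time that opinions have spent inside the sides of the class is measured by

$$D^1_{k+1}=\frac1{t_{k+1}}\sum_{t<t_{k+1}}T_{J_k}(\hat q_t),\qquad D^2_{k+1}=\frac1{t_{k+1}}\sum_{t<t_{k+1}}T_{I_k}(\hat p_t).$$

Put $D_k=D_k^1+D_k^2$ and $w_k=a_k+D_k\le3$.

The child containing $G$ is described by two signs $\omega_k=(\omega_k^1,\omega_k^2)$. Here $\omega_k^1=+1$ if $J_{k+1}$ is the lower half of $J_k$, and $\omega_k^2=+1$ if $I_{k+1}$ is the upper half of $I_k$. Let

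$$\kappa_k=V_k\left(\omega_k^1\,\frac{p_k(1-p_k)}{8g(q_k)},\ \omega_k^2\,\frac{q_k(1-q_k)}{8f(p_k)}\right).$$

For each value of $\omega_k$, this is a continuous function of $(p_k,q_k)$ with values in $[c,C]$. Remainders are measured by

$$d_k=\rho_k+\sigma_k\sqrt{\rho_k},\qquad \sigma_k=k\,(8^k/t_k)^{1/2}.$$

Under Assumption 2, $\sigma_k$ vanishes geometrically, and

$$d_k/\lambda_k\le(\sqrt{h_k}+\sigma_k)\sqrt{h_k}=o(\sqrt{h_k}). \tag{2}$$

THEOREM 1 (Refinement Lemma). *With probability one, the following holds for all large $k$, simultaneously for all $G$.*

(a) *If $\rho_k\ge1/4$ and $t_{k+1}\ge32^k$, the error is at most $Ch_k$ at date $t_{k+1}-1$ and at least $c$ at date $t_{k+1}$.*

*Under Assumption 2, the following hold as well.*

(b) $ca_k-Ch_k\le e_k\le C(a_k+d_k)$.

(c) $a_{k+1}\ge c\rho_k/(a_k+d_k)-C(a_k+d_k)/\lambda_k$.

(d) *There is a constant $K_*$ such that $a_k\ge K_*d_k$ implies*

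$$D_{k+1}\le \frac{2D_k}{\lambda_k}+C\Big(\frac{\rho_k}{a_k}+\frac{d_k}{\lambda_k}\Big),\qquad a_{k+1}\le\frac{2a_k}{\lambda_k}+C\Big(D_{k+1}+\frac{d_k}{\lambda_k}\Big).$$

(e) *For every $\delta>0$ there is $K$ such that, if $k\ge K$, $\lambda_k\ge K$, $a_k\ge Kd_k$, and $Kw_k\le\lambda_k\sqrt{h_k}$, then*

$$\left|\frac{a_ka_{k+1}}{\kappa_k\rho_k}-1\right|\le\delta\qquad\text{and}\qquad w_{k+1}\le Ca_{k+1}.$$

We first draw the negative conclusions.

THEOREM 2. *Under Assumption 1, suppose that $k(t)\le\sqrt{2\log_2t}$ for infinitely many $t$. Then, with probability one, the error about every game has lower limit zero and upper limit at least $c$, where $c>0$ depends only on $f$ and $g$. In particular, opinions converge in no game.*

*Proof.* The hypothesis gives $\log_2t_{k+1}\ge k^2/2$ for infinitely many $k$. Hence $\psi_k=\log_2t_k-k^2/2+2k$ is unbounded above, and $\psi_{k+1}\ge\max(\psi_k,0)$ infinitely often. For these $k$,

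$$\log_2\lambda_k\ge k-\tfrac32,\qquad \log_2t_{k+1}\ge\tfrac12(k+1)^2-2(k+1).$$

Part (a) applies to all but finitely many of them. ∎

THEOREM 3. *Under Assumptions 1 and 2, with probability one, for all large $k$ and all $G$,*

$$\max(e_k,e_{k+1})\ge c\min(1,\sqrt{\rho_k})\ge c\sqrt{h_k}.$$

*Proof.* Put $\mu=\min(1,\sqrt{\rho_k})\ge\sqrt{h_k}$. Suppose that $a_k\le\delta\mu$, where $\delta\le1/2$. For large $k$ we have $a_k+d_k\le\rho_k+\sqrt{\rho_k}$, so $\rho_k/(a_k+d_k)\ge\mu/2$. By (c) and (2), $a_{k+1}\ge(c/2-C\delta-o(1))\mu$. Choosing $\delta$ small gives a constant $c_1>0$ such that

$$\max(a_k,a_{k+1})\ge c_1\min(1,\sqrt{\rho_k}) \tag{3}$$

for all large $k$. Now use (b) and $h_k=o(\mu)$. ∎

To show that these bounds are sharp, we let the lengths of the epochs be random. This prevents a schedule from being timed to the rotation of the opinions.

ASSUMPTION 3 (Random timing). *For some $\beta\in[0,1)$,*

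$$t_{k+1}=\lceil Z_k\,2^{\beta k}\,t_k\rceil,$$

*where the $Z_k$ are independent and identically distributed, and independent of the games. They are bounded below by some $\lambda_*>8$, and have a bounded density, unbounded support, and a finite mean.*

For example, $Z_k-9$ may be exponential. Assumption 3 implies Assumption 2, and the preceding results apply conditionally on the schedule.

THEOREM 4. *Under Assumptions 1 and 3, with probability one, almost every game is learned and satisfies*

$$e_k=2^{-(1-\beta)k/2+o(k)}=\rho_k^{1/2+o(1)}.$$

By Fubini's theorem, we may prove this for a game $G$ drawn from the sampling distribution independently of everything else. Let $\mathcal F_k$ be generated by its class of level $k$, by $Z_0,\dots,Z_{k-1}$, and by the games drawn before $t_k$. Then $a_k$ and $w_k$ are $\mathcal F_k$-measurable. The pairs $(Z_j,\omega_j)$, $j\ge k$, are independent, identically distributed, and independent of $\mathcal F_k$. Write $\Lambda_k=2^{\beta k}$.

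The next lemma, also proved in the Appendix, says that a refinement rarely cancels the error left over from the previous epoch.

LEMMA 5. *Under Assumptions 1 and 3, fix $c_0>0$. There are $\mathcal F_k$-measurable $\pi_k\ge0$ with $\sum\pi_k<\infty$ a.s. such that, on $\{a_k\ge c_0\Lambda_k\sqrt{h_k}\}$, for all $\delta>0$ and $1\le z\le k$,*

$$P(Z_k\le z,\ a_{k+1}\le\delta a_k/\lambda_k\mid\mathcal F_k)\le Cz\delta+\pi_k .$$

*Proof of Theorem 4.* Put $r_k=\Lambda_kh_k$ and $\gamma=\min(\beta,1-\beta)/2$, and define

$$l_k=\max(r_k,\sqrt{h_k})=2^{-\gamma k}\sqrt{r_k},\qquad u_k=\min(1,\Lambda_k\sqrt{h_k})=2^{\gamma k}\sqrt{r_k}.$$

We have $Z_k\Lambda_k\le\lambda_k\le2Z_k\Lambda_k$ and $\lambda_k/(Z_k\Lambda_k)\to1$. Since $Z_k$ has a finite mean, a.s. $Z_k\le k$ for all large $k$. If $\beta>0$, then $t_k$ grows faster than geometrically, so eventually

$$d_k\le2\rho_k\le4Z_kr_k. \tag{4}$$

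We first obtain rough bounds, which settle the case $\beta=0$. For $\beta>0$, we then show that $a_k$ often lies well inside the window $[l_k,u_k]$, and finally that from one such visit onward it obeys (e).

*Step 1: rough bounds.* By (c) and (2), there is a small $c_0>0$ such that, for large $k$, $a_k\le c_0\lambda_k\sqrt{h_k}$ implies $a_{k+1}\ge\sqrt{h_k}$. For the remaining $k$, use Lemma 5 with $z=k$ and $\delta=k^{-3}$. The conditional Borel–Cantelli lemma shows that, with finitely many exceptions, $a_{k+1}\ge k^{-3}a_k/\lambda_k\ge c_0k^{-3}\sqrt{h_k}$. Hence eventually

$$a_k\ge ck^{-3}\sqrt{h_k}. \tag{5}$$

If $\beta<1/2$, then $d_k/\sqrt{h_k}$ vanishes geometrically, so (d) applies for all large $k$. With (5), it gives

$$D_{k+1}\le D_k/4+Ck^4u_k,\qquad a_{k+1}\le a_k/4+C(D_{k+1}+u_k).$$

Since $u_{k+1}/u_k\ge2^{-1/2}$, iteration gives $w_k=O(k^4u_k)$. Thus eventually

$$w_k\le k^5u_k. \tag{6}$$

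For $\beta\ge1/2$, (6) is trivial because $u_k=1$. For $\beta=0$, the theorem follows from (b), (5), and (6). From now on let $\beta>0$.

*Step 2: entering the window.* Fix $M\ge1$. Call $k$ *central* if $a_k\ge Ml_k$ and $w_k\le u_k/M$. We claim that a.s. infinitely many $k$ are central.

By (3), $a_k\ge c_1\sqrt{r_k}$ infinitely often. For every large such $k$, (4) gives $a_k\ge\max(1,K_*)d_k$. Then (d) and (6) give

$$w_{k+1}\le C(w_k/\lambda_k+\rho_k/a_k)\le k^6\sqrt{r_k}\le u_{k+1}/M.$$

It remains to obtain $a_{k+1}\ge Ml_k$, which implies $a_{k+1}\ge Ml_{k+1}$. Choose $z$ with $P(Z_k\le z)\ge1/2$, and choose $\delta$ so that $Cz\delta\le1/4$ in Lemma 5 with $c_0=1$. Put $M'=\max(2,2zM/\delta)$. There are two cases.

If $a_k\le M'u_k$, then (c) gives

$$a_{k+1}\ge(cZ_k/M'-CM'/Z_k)\,l_k.$$

This is at least $Ml_k$ when $Z_k$ exceeds a fixed number, an event of fixed positive probability.

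If $a_k>M'u_k$, then $u_k<1$, so $u_k=\Lambda_k\sqrt{h_k}$ and $l_k=\sqrt{h_k}$. By Lemma 5, the event $\{Z_k\le z,\ a_{k+1}>\delta a_k/\lambda_k\}$ has conditional probability at least $1/4-\pi_k$. On this event, $a_{k+1}\ge\delta M'l_k/(2z)\ge Ml_k$.

In each case we have named an event in $\mathcal F_{k+1}$ whose probability given $\mathcal F_k$ is eventually bounded away from zero. By the conditional Borel–Cantelli lemma, infinitely many of these events occur. This proves the claim.

*Step 3: staying in the window.* Let $\theta>0$ and $M_0\ge1$. Call $k$ *balanced* if

$$\Big|\sum_{i=k}^j(-1)^i\xi_i\Big|\le M_0+\theta(j-k)\qquad\text{for all }j\ge k$$

for each of five sequences: $\xi_i=\log_2Z_i$, and the indicators of the four values of $\omega_i$. This event is independent of $\mathcal F_k$, and its probability does not depend on $k$. By the strong law of large numbers, given $\theta$ we can choose $M_0$ so that the probability is at least $1/2$.

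Let $\Gamma$ be the event that some $k\ge k_0$ is both central and balanced. At each of the infinitely many central $k\ge k_0$, we have $P(\Gamma\mid\mathcal F_k)\ge1/2$. By Lévy's zero–one law, $\Gamma$ has probability one. So, for any $M$, there are a.s. arbitrarily large $k$ with both properties. Take one, and put $x_j=\log_2(a_j/\sqrt{r_j})$. Then $|x_k|\le\gamma k-\log_2M$.

By (e) and (4), there is $K$, depending on $\theta$, with the following property. For large $j$, the inequalities

$$a_j\ge4KZ_jl_j,\qquad w_j\le u_j/K \tag{7}$$

imply $w_{j+1}\le Ca_{j+1}$ and

$$x_{j+1}=-x_j+\log_2Z_j+\log_2\kappa_j+\tfrac{1-\beta}2+\eta_j,\qquad|\eta_j|\le\theta. \tag{8}$$

We prove (7) for all $j\ge k$ by induction. It holds at $j=k$ if $M\ge4K2^{M_0}$. Suppose that it holds at $k,\dots,j-1$. For large $k$, replacing $(p_i,q_i)$ by $(p_k,q_k)$ changes $\log_2\kappa_i$ by at most $\theta$ for every $i\ge k$. Sum (8) with alternating signs and use balance, which also gives $\log_2Z_j\le2M_0+2\theta(j-k)$. We obtain

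$$\gamma j-|x_j|-\log_2Z_j\ \ge\ \log_2M+\gamma(j-k)-C_1\big(M_0+\theta(j-k)\big), \tag{9}$$

where $C_1$ does not depend on $\theta$, $M_0$, or $M$. Choose first $\theta=\gamma/(2C_1)$, then $M_0$ and $K$, and finally $M$ sufficiently large. Then (9) and $w_j\le Ca_j$ give (7) at $j$, completing the induction.

The right side of (9) tends to infinity. Thus (7) eventually holds for every $K$, and $\eta_j\to0$. The five alternating sums are $o(j)$ by the strong law, and $(p_j,q_j)$ converges. Summing (8) again gives $x_j=o(j)$. The theorem follows from (b) and (4). ∎

### *Special Cases*

We now express Theorem 4 in calendar time.

COROLLARY 6. *Let Assumption 1 hold.*

(i) *For every $\beta\in(0,1)$ there is a deterministic schedule with $k(t)\sim\sqrt{(2/\beta)\log_2t}$ under which, with probability one, almost every game is learned. Hence the constant 2 in Theorem 2 cannot be increased.*

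(ii) *Under Assumption 3 with $\beta=0$, put $\alpha=1/E\log_2Z_0<1/3$. Then, with probability one, $h_k=t_k^{-\alpha+o(1)}$ and $e_k=t_k^{-\alpha/2+o(1)}$ for almost every game.*

*Proof.* By the strong law, $\log_2t_k=\beta k(k-1)/2+(E\log_2Z_0+o(1))k$. Theorem 4 gives (ii). By Fubini's theorem, almost every realization of the schedule serves for (i). ∎

If the opponent actually used the equilibrium mixed strategy in each game, the frequencies in a class would have a typical error of order $h_k+(t_kh_k^2)^{-1/2}$. Under Assumption 2 this is $o(\sqrt{h_k})$. The square root in (ii) is therefore due to the strategic origin of the data.

Some evenness in the schedule is also needed.

COROLLARY 7. *Under Assumption 1, there is a schedule satisfying Assumption 2, with $\rho_k\to0$ geometrically, under which almost surely no game is learned.*

*Proof.* Let $\lambda_k=8+\lceil2^{3k/4}\rceil$ for even $k$ and $\lambda_k=8+\lceil2^{7k/8}\rceil$ for odd $k$. Then $d_k\le2\rho_k$ eventually, and $\lambda_k\sqrt{h_k}\to\infty$. If a game is learned, then $a_k\to0$, and (c) forces $a_k/\rho_k\to\infty$. By (e), $a_ka_{k+1}\sim\kappa_k\rho_k$. Hence $a_{k+2}/a_k\ge c\rho_{k+1}/\rho_k\to\infty$ along even $k$, a contradiction. ∎

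## 4. CONCLUDING REMARKS

Purification works because players do not attend to the small differences between games that determine the opponent's action. A refinement makes them attend to exactly these differences, and the longer opinions have had to settle, the more it uncovers. In the games studied here, LiCalzi's expectation about the location of limit points is borne out, but their existence depends on the speed of refinement.

Several questions remain. Theorems 3 and 4 do not cover schedules that violate Assumption 2, where sampling error can compete with the effect we have described. Nor have we characterized all deterministic schedules under which learning succeeds; Corollary 7 shows that the size of $\rho_k$ alone does not decide this. Finally, our players share their classes, split them at medians, and remember every case. Our proofs do not cover overlapping classes, classes that differ between the players, or games with more strategies.

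## APPENDIX

### *Proof of the Refinement Lemma*

Fix $G$ and $k$. Write $h$, $(p,q)$, $V$, and $B=I\times J$ for the objects of level $k$, and $B'=I'\times J'$ for the child containing $G$. Put

$$m=4^{-k}t_k,\qquad n=4^{-k}t_{k+1},\qquad\varepsilon=nh+k\sqrt n,$$

so that $\varepsilon/m=d_k$ and $\varepsilon/n=d_k/\lambda_k$. We consider only large $k$ with $nh\ge k^2$, which covers every case of the lemma. All estimates are uniform in $G$.

Give the date $t\in[t_k,t_{k+1}]$ the *index* $i=2+\nu_t(B)$, and let $i_0$ and $i_1$ be the first and last indices. Set

$$X_i=1+N_t(B)-pi,\qquad Y_i=1+W_t(B)-qi,\qquad v_i=V(X_i,Y_i).$$

During the epoch the opinion is $(p,q)+(X_i,Y_i)/i$. Each new case in $B$ adds $\Delta_i=(\mathbf 1_{\rm N}-p,\ \mathbf 1_{\rm W}-q)$ to $(X_i,Y_i)$. Define

$$H_i(x,y)=E\big[(y-i(q^*-q))^+\big]-py+E\big[(i(p^*-p)-x)^+\big]+qx,$$

where the expectations are over a game drawn conditionally on $B$.

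We use Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded by 1, and has total conditional variance at most $n$, then its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2n+2x))$.

Consider a sum over dates of adapted terms that are bounded by 2 and vanish unless $G_t\in B$. Apply the inequality to one quarter of the compensated sum, with $x=k\sqrt n\le n$. Except with probability $2e^{-k^2/4}$, the sum stays within $4k\sqrt n$ of the sum of its conditional means up to date $t_{k+1}$. Call epoch $k$ *regular* if this holds, for every class $B$ of level $k$, for

- the counts $\nu,N,W$ of $B$ and of its four children, and
- the sums of $T_J(\hat q_t)$, $T_I(\hat p_t)$, and $\nabla H_i(X_i,Y_i)\cdot\Delta_i$ over the cases falling in $B$ during epoch $k$.

The probability of irregularity is at most $C4^ke^{-k^2/4}$, which is summable. So a.s. all large epochs under consideration are regular, and we assume regularity below. In particular, $i_1=(1+o(1))n$. Under Assumption 2, regularity of epoch $k-1$ also gives $i_0=(1+o(1))m$, and $mh\to\infty$.

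Choose $K_0$ so that the sides of every class of level $k$ have length at most $(K_0-1)h$, and put $b=K_0i_1h$. A *leg* is a maximal run of indices with $|X_i|>b$ and $|Y_i|>b$. A *crossing* is a maximal run of other indices.

The next two lemmas adapt known ideas. The rotation is the Hamiltonian description of fictitious play (see Ostrovski and van Strien, 2011). The function $H_i$ is a version of the energy in Hofbauer and Sandholm (2002) and Mertikopoulos *et al.* (2018). The method of charging the discretization error to the crossings is used by Bailey and Piliouras (2019).

LEMMA 8. *There is a constant $K_1$ such that the following holds on any interval of indices where $v_i\ge R\ge K_1b$. The path visits the four quadrants in clockwise order. During a crossing, one coordinate passes through $[-b,b]$ at constant speed, in $O(b)$ steps. Up to $O(b)$, a complete leg starting at $v_i=v$ lasts*

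$$\frac v{(1-p)q},\quad\frac v{pq},\quad\frac v{p(1-q)},\quad\text{or}\quad\frac v{(1-p)(1-q)}$$

*steps, according to its quadrant. Any $\ell$ consecutive indices meet at most $C(1+\ell/R)$ legs and crossings.*

*Proof.* If $|Y_i|>b$, Row plays N exactly when $Y_i>0$, whichever game in $B$ is drawn. If $|X_i|>b$, Column plays W exactly when $X_i<0$. Since $v_i\le|X_i|+|Y_i|$, one coordinate exceeds $b+1$ in absolute value whenever the other is at most $b+1$.

On a leg with $X_i,Y_i>b$ the step is $(1-p,-q)$, so the leg ends when $Y_i\le b$. Then $X_i$ stays above $b$ while $Y_i$ decreases at speed $q$, until $Y_i<-b$. The next leg starts at $X_i=v/q+O(b)$ and has step $(-p,-q)$, so it lasts $v/(pq)+O(b)$ steps. The other quadrants are treated in the same way. For large $K_1$, each complete leg lasts at least $cR$ steps, which gives the last claim. ∎

LEMMA 9. *If $i_0\le i'\le i\le i_1$ and $i'h\ge1$, then $|v_i-v_{i'}|\le C\varepsilon$.*

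*Proof.* Pointwise, $|H_i-V|\le Cih$ and $|H_{i+1}-H_i|\le Ch$. Let $(\bar x,\bar y)$ be the mean of $\Delta_i$, given the past and given that the new game lies in $B$. By (1), $\nabla H_i(X_i,Y_i)=(-\bar y,\bar x)$. Thus $\nabla H_i\cdot\Delta_i$ has conditional mean zero, and by regularity its sum over any interval is $O(k\sqrt n)$. Write

$$H_{i+1}(X_{i+1},Y_{i+1})-H_i(X_i,Y_i)=O(h)+\nabla H_i(X_i,Y_i)\cdot\Delta_i+\zeta_i,$$

where $\zeta_i$ is the Taylor remainder of $H_i$. The conditional densities of $p^*$ and $q^*$ are at most $C/h$, so $|\zeta_i|\le C/(ih)$. Each of the two parts of $H_i$ is affine on either side of $[-(K_0-1)ih,(K_0-1)ih]$. Since $ih\ge1$, it follows that $\zeta_i=0$ unless $\min(|X_i|,|Y_i|)\le K_0ih$.

Put $R=K_1b+\sqrt n$, and consider an interval after $i'$ on which $v_i\ge R$. Suppose that the last inequality first holds, within a given crossing, at index $j$. The small coordinate moves monotonically at speed at least $c$, while $K_0ih$ grows at speed $K_0h=o(1)$. So the inequality holds for at most $Cjh$ steps, and the crossing contributes $O(1)$ to $\sum|\zeta_i|$. By Lemma 8 there are at most $C(1+n/R)\le C\sqrt n$ crossings. Therefore $v_i$ oscillates by at most $C\varepsilon$ on the interval.

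If $v_i\ge R$ throughout $[i',i_1]$, this proves the lemma. Otherwise each maximal such interval is adjacent to an index with $v_i<R$. As $|v_{i+1}-v_i|\le2$, we then have $0\le v_i\le C\varepsilon$ throughout. ∎

We next compute the effect of sorting the record again. Let

$$U^1=\frac1n\sum_{i_0\le i<i_1}T_J(q+Y_i/i),\qquad U^2=\frac1n\sum_{i_0\le i<i_1}T_I(p+X_i/i).$$

LEMMA 10. *We have*

$$(\hat p_{t_{k+1}},\hat q_{t_{k+1}})=(p,q)+\frac{(X_{i_1},Y_{i_1})}{i_1}+(\omega_k^1D^1_{k+1},\ \omega_k^2D^2_{k+1})+O(k/\sqrt n), \tag{10}$$

*and, for $j=1,2$,*

$$U^j-Ck/\sqrt n\le D^j_{k+1}\le U^j+2D_k^j/\lambda_k+Ck/\sqrt n. \tag{11}$$

*Proof.* The function $F_{J'}$ is $\min(2F_J,1)$ for the lower half and $(2F_J-1)^+$ for the upper half. Hence

$$F_{J'}=F_J+\omega^1_kT_J,\qquad T_{J'}\le2T_J.$$

Before $t_{k+1}$, all games in $B$ share the same opinion. The conditional probability that $G_t\in B$ and N is played is therefore $4^{-k}F_J(\hat q_t)$. For $B'$ it is $4^{-k-1}F_{J'}(\hat q_t)$. By regularity, the frequencies of N in $B$ and $B'$ at date $t_{k+1}$ equal the time averages of $F_J(\hat q_t)$ and $F_{J'}(\hat q_t)$, up to $O(k/\sqrt n)$. Subtracting gives the first coordinate of (10). The second follows in the same way from $1-F_{I'}=1-F_I+\omega_k^2T_I$.

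By regularity, the dates of epoch $k$ contribute $U^j+O(k/\sqrt n)$ to $D^j_{k+1}$. The inequality $T_{J'}\le2T_J$ and its analog for $I$, applied one level earlier, show that the earlier dates contribute between $0$ and $2D^j_k/\lambda_k$. ∎

LEMMA 11. (i) *If $i_0\le i_1/2$, $L\ge\varepsilon$, and $|X_i|\le L$ for all $i\ge i_1/2$, then $U^1\ge cnh/L-Ch$.*

(ii) *Under Assumption 2, there is $K_*\ge1$ such that $a_k\ge K_*d_k$ implies $U^1+U^2\le C\rho_k/a_k$. If moreover $a_k\ge Kd_k$ and $\lambda_k\ge K$, with $K\ge K_*$, then, up to factors $1+O(1/K)+o(1)$,*

$$U^1=\frac{p(1-p)}{8g(q)}\,\frac{\rho_k}{a_k},\qquad U^2=\frac{q(1-q)}{8f(p)}\,\frac{\rho_k}{a_k}.$$

*Proof.* (i) Choose $c_2>0$ with $\mathbf G\subset[4c_2,1-4c_2]^2$. For $i\ge i_1/2$, the value of $F_J$ at the current opinion changes by at most $C/(nh)=o(1)$ per step. Suppose that $T_J<2c_2$ at $\ell$ consecutive indices. Then $F_J$ stays below $2c_2$ at all of them, or above $1-2c_2$ at all of them. By regularity, $X_i$ moves by at least $2c_2\ell-Ck\sqrt n$. It moves by at most $2L$, so $\ell\le CL$.

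Thus every block of $\lceil C_2L\rceil$ indices in $[i_1/2,i_1)$, for a suitable $C_2$, has in its first half an index with $T_J\ge2c_2$. It is followed within the block by at least $cnh$ indices with $T_J\ge c_2$. If $L/n$ is below a small constant, there are at least $cn/L$ disjoint blocks, and $U^1\ge cnh/L$. Otherwise $nh/L\le Ch$ and the claim is trivial.

(ii) Put $A=v_{i_0}=i_0a_k\le Cm$. If $a_k\ge Kd_k$ with $K$ large, Lemma 9 gives $v_i=A(1+O(1/K))$ throughout the epoch, and $b=O(A/K)$. So Lemma 8 applies with $R=A/2$. There are at most $Cn/A$ crossings, each of length $O(b)$, and $T_I,T_J$ vanish on legs. Hence $U^1+U^2\le Cb/A\le C\rho_k/a_k$.

For the precise estimate, consider a complete downward passage of $\hat q$ through $J$, entering at index $j$. It lasts $O(jh)$ steps, and each step lowers $\hat q$ by $(1+O(h))q/j$. The function $T_J$ has total variation 1, and continuity of $g$ gives $\int T_J=(1+o(1))h/(4g(q))$. Since $jh\to\infty$, comparison with the integral shows that the passage contributes

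$$(1+o(1))\,\frac jq\cdot\frac h{4g(q)}$$

to $nU^1$. For an upward passage, $j/q$ is replaced by $j/(1-q)$. Incomplete passages contribute $O(nh)$ in all.

Adding the four durations in Lemma 8, successive passages in the same direction are $\Pi(1+O(1/K))$ steps apart, where

$$\Pi=\frac{A}{p(1-p)q(1-q)}\le \frac{Cn}K.$$

The first and last passages lie within $O(\Pi)$ of $i_0$ and $i_1$. So, in each direction, the entry indices add up to

$$(1+O(1/K))\frac{i_1^2-i_0^2}{2\Pi}+O(n)=(1+O(1/K)+o(1))\frac{n^2}{2\Pi}.$$

Up to the stated factor, therefore,

$$U^1=\frac{h}{4g(q)}\cdot\frac1{q(1-q)}\cdot\frac n{2\Pi}=\frac{p(1-p)}{8g(q)}\cdot\frac{nh}A,$$

and $nh/A=(1+o(1))\rho_k/a_k$. The calculation for $U^2$ is the same, with speeds $p$ and $1-p$. ∎

*Proof of Theorem 1.* (a) Here $m\le4nh$ and $n\ge8^k$. Thus $\varepsilon\le Cnh$ and, by regularity, $i_0\le Cnh$. The index $i'=\max(i_0,\lceil nh\rceil)$ satisfies $i'h\ge1$, $i'\le i_1/2$, and $v_{i'}\le2i'\le Cnh$. By Lemma 9, $v_i\le Cnh$ for all $i\ge i'$. So the error at date $t_{k+1}-1$ is $O(h)$. Lemma 11(i), with $L=Cnh$, gives $U^1\ge c$. By Lemma 10, the error at date $t_{k+1}$ is at least $c-o(1)$.

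Now impose Assumption 2. Lemma 9 with $i'=i_0$ gives

$$v_i=i_0a_k+O(md_k)\qquad(i_0\le i\le i_1). \tag{12}$$

Since $(p,q)$ is within $O(h)$ of $G$ and $h\le d_k$, this proves (b).

The point $(p_{k+1},q_{k+1})$ and the coefficients of $V_{k+1}$ differ from those of level $k$ by $O(h)$. Also $h+k/\sqrt n=d_k/\lambda_k$. Hence (10) gives

$$a_{k+1}=V\Big(\frac{(X_{i_1},Y_{i_1})}{i_1}+(\omega_k^1D^1_{k+1},\ \omega_k^2D^2_{k+1})\Big)+O(d_k/\lambda_k). \tag{13}$$

By (12), $v_{i_1}/i_1\le(2a_k+Cd_k)/\lambda_k$. Part (c) now follows from (13), (11), and Lemma 11(i) with $L=Cm(a_k+d_k)$. Part (d) follows from (13), (11), Lemma 11(ii), and the fact that $V$ is Lipschitz and positively homogeneous.

Under the hypotheses of (e), (11) and (13) give

$$a_{k+1}=V(\omega_k^1U^1,\omega_k^2U^2)+O(w_k/\lambda_k),\qquad D_{k+1}=U^1+U^2+O(w_k/\lambda_k).$$

The ratio of $w_k/\lambda_k$ to $\rho_k/a_k$ is at most $w_k^2/(\lambda_k^2h)\le K^{-2}$. Both claims of (e) follow from Lemma 11(ii). ∎

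### *Proof of Lemma 5*

Condition on $\mathcal F_k$, and prolong epoch $k$ without refinement until date $\lceil k\Lambda_kt_k\rceil$. This prolonged run and the child $B'$ are independent of $Z_k$. When $Z_k\le k$, the run agrees with actual play before $t_{k+1}$.

Let $\bar\varepsilon$ be the value of $\varepsilon$ for the prolonged epoch, and put $A=i_0a_k$. Suppose that this epoch and the preceding one are regular. The hypothesis on $a_k$ gives

$$\bar\varepsilon/A\le Cc_0^{-1}\big(k\sqrt{h_k}+\sqrt k\,\sigma_k\big), \tag{14}$$

which vanishes geometrically. For large $k$, Lemma 9 therefore shows that Lemma 8 applies to the whole run with $R=A/2$.

Put $X'_t=1+N_t(B')-p_{k+1}(2+\nu_t(B'))$. By regularity, $2+\nu_t(B')\le C4^{-k}t$ for all $t\ge\Lambda_kt_k$ in the run. On the event in the lemma, the date $t=t_{k+1}$ thus satisfies $t\le\lceil z\Lambda_kt_k\rceil$ and

$$|X'_t|\le C4^{-k}t\,a_{k+1}\le C\delta A. \tag{15}$$

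We count the dates of the run with these two properties.

Along a leg, Row uses the same action in every game of $B$. Each case in $B'$ then moves $X'_t$ by at least $c$, always in the same direction. By regularity, two dates $t<t'$ of one leg satisfy

$$|X'_{t'}-X'_t|\ge c4^{-k}(t'-t)-C\bar\varepsilon.$$

So at most $C4^k(\delta A+\bar\varepsilon)$ dates of a leg satisfy the bound $|X'_t|\le C\delta A$ in (15). A crossing contains at most $C4^k\bar\varepsilon$ dates altogether.

Up to date $\lceil z\Lambda_kt_k\rceil$, the index is at most $Cz\Lambda_km$. Since $A\le Cm$, there are at most $Cz\Lambda_km/A$ legs and crossings by then. The number of dates to be counted is therefore at most $Cz\Lambda_kt_k(\delta+\bar\varepsilon/A)$.

Because $Z_k$ has a bounded density, $t_{k+1}$ equals any given date with conditional probability at most $C/(\Lambda_kt_k)$. Given a regular run, the event in the lemma thus has probability at most $Cz(\delta+\bar\varepsilon/A)$.

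Let $\pi_k$ be $Ck$ times the right side of (14), plus the probability given $\mathcal F_k$ that one of the two epochs is irregular. For the finitely many small $k$, put $\pi_k=1$. Then the required inequality holds and $\sum E\pi_k<\infty$. ∎

## REFERENCES

Bailey, J. P., and Piliouras, G. (2019). "Fast and Furious Learning in Zero-Sum Games: Vanishing Regret with Non-Vanishing Step Sizes," arXiv:1905.04532.

Benaïm, M., and Faure, M. (2013). "Consistency of Vanishingly Smooth Fictitious Play," *Math. Oper. Res.* **38,** 437–450.

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29,** 36–72.

Foster, D. P., and Young, H. P. (2001). "On the Impossibility of Predicting the Behavior of Rational Agents," *Proc. Natl. Acad. Sci. USA* **98,** 12848–12853.

Freedman, D. A. (1975). "On Tail Probabilities for Martingales," *Ann. Probab.* **3,** 100–118.

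Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5,** 320–367.

Harsanyi, J. (1973). "Games with Randomly Disturbed Payoffs: A New Rationale for Mixed-Strategy Equilibrium Points," *Int. J. Game Theory* **2,** 1–23.

Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70,** 2265–2294.

Jehiel, P. (2005). "Analogy-Based Expectation Equilibrium," *J. Econ. Theory* **123,** 81–104.

Jehiel, P., and Mohlin, E. (2025). "Categorization in Games: A Bias-Variance Perspective," working paper, April 2025.

Jehiel, P., and Weber, G. (2024). "Endogenous Clustering and Analogy-Based Expectation Equilibrium," working paper, April 2024.

Kaniovski, Y. M., and Young, H. P. (1995). "Learning Dynamics in Games with Stochastic Perturbations," *Games Econ. Behav.* **11,** 330–363.

LiCalzi, M. (1995). "Fictitious Play by Cases," *Games Econ. Behav.* **11,** 64–89.

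Mengel, F. (2012). "Learning across Games," *Games Econ. Behav.* **74,** 601–619.

Mertikopoulos, P., Papadimitriou, C., and Piliouras, G. (2018). "Cycles in Adversarial Regularized Learning," in *Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms*.

Ostrovski, G., and van Strien, S. (2011). "Piecewise Linear Hamiltonian Flows Associated to Zero-Sum Games: Transition Combinatorics and Questions on Ergodicity," *Regul. Chaotic Dyn.* **16,** 128–153.

Steiner, J., and Stewart, C. (2008). "Contagion through Learning," *Theoretical Econ.* **3,** 431–458.
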